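\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\best}{best}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\poly}{poly}

\title{Distance-2 Coloring with $\Delta^2+1$ Colors\\ in $\widetilde O(\log^{8/5}\log n)$ CONGEST Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a distance-2 coloring with $\Delta^2+1$ colors can be computed in $O(\log^{8/5}\log n\cdot\log\log\log n)$ rounds of the CONGEST model, with high probability. As usual, the nodes know $n$ and the maximum degree $\Delta$, and local computation is free. The best previous bound in terms of $n$ was $O(\log^4\log n)$ [Flin, Halld\'orsson, Nolin; DISC '24]. Our new algorithm handles graphs of at most polylogarithmic degree. Larger degrees are covered by a known $O(\log^* n)$-round algorithm.
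\end{abstract}

\tableofcontents

\section{Introduction}

A \emph{distance-2 coloring}, or \emph{d2-coloring}, of a graph $G=(V,E)$ gives different colors to any two nodes that are at most two hops apart. It is thus a proper coloring of the square $G^2$. If $G$ has maximum degree $\Delta$, the greedy algorithm finds one with $\Delta^2+1$ colors. Such colorings serve as interference-free schedules in wireless networks and as schedules for derandomizing local algorithms.

We study the problem in the CONGEST model, with $G$ as the network. The $n$ nodes have distinct $O(\log n)$-bit identifiers and private random bits, and they know $n$ and $\Delta$. In each synchronous round, $O(\log n)$ bits can cross each edge in each direction. Local computation is free. In the LOCAL model, where messages are unbounded, one can simply run a coloring algorithm on $G^2$. In CONGEST, a node has up to $\Delta^2$ conflicts and only $\Delta$ edges over which to hear about them. It cannot even keep track of the colors that are still available to it.

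Halld\'orsson, Kuhn and Maus \cite{HKM20} found a $(\Delta^2+1)$-coloring in $O(\log\Delta\cdot\log n)$ rounds despite this obstacle. Halld\'orsson, Kuhn, Maus and Nolin \cite{HKMN20} improved the time to $O(\log n)$ and to $O(\log\Delta)+2^{O(\sqrt{\log\log n})}$. Flin, Halld\'orsson and Nolin then reached $O(\log^6\log n)$ \cite{FHN23} and $O(\log^4\log n)$ \cite{FHN24}. The latter is, to our knowledge, the best bound in terms of $n$ alone. Their work on cluster graphs \cite{FHN25} gives $O(\log^* n)$ rounds once $\Delta$ exceeds a fixed power of $\log n$, so the remaining cost comes from graphs of smaller degree.

\subparagraph*{Distributed graph coloring}
Fast algorithms for ordinary $(\Delta+1)$-coloring use \emph{shattering} \cite{BEPS16,CLP20}: random trials leave only small uncolored components, and these are colored deterministically. In CONGEST, the local rounding algorithm of Ghaffari and Kuhn \cite{GK21} leads to $O(\log^3\log n)$ rounds \cite{HNT22}. In LOCAL, Ghaffari and Grunau \cite{GG23,GG24} combined local rounding with low-diameter clustering and obtained $\widetilde O(\log^{5/3}\log n)$ rounds. Recently, they reached the exponent $8/5$ for maximal matching in LOCAL \cite{GG26}, using a faster rounding method that cuts alternating paths.

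\subsection{Contributions}

\begin{theorem}\label{thm:main}
There is a randomized CONGEST algorithm, with unrestricted local computation, that d2-colors any $n$-node graph of known maximum degree $\Delta$ with $\Delta^2+1$ colors in
\[ O\big((\log\log n)^{8/5}\cdot\log\log\log n\big) \]
rounds, with high probability.
\end{theorem}

This lowers the exponent of $\log\log n$ from $4$ to $8/5$. The bound is also smaller than the one that \cite{GG24} gives for the same problem with unbounded messages.

Sections~\ref{sec:alg}--\ref{sec:post} and Appendix~\ref{app:round} give a self-contained proof for $\Delta<\log^{11}n$. The main ideas and their origins are described in Section~\ref{sec:overview}. Appendix~\ref{app:large} derives the case $\Delta\ge\log^{11}n$ from \cite{FHN25}.

\section{The Algorithm for Polylogarithmic Degree}\label{sec:alg}

From here until Appendix~\ref{app:large}, we assume $\Delta<\log^{11}n$. We also assume that $n$ exceeds a suitable constant, since otherwise the nodes can gather the whole graph.

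\subparagraph*{Notation}
Logarithms are in base 2. Let
\[ B=\lceil\log n\rceil,\qquad L=\lceil\log B\rceil,\qquad k=\lfloor B/L\rfloor,\qquad \ell=\lceil L^{2/5}\rceil . \]
A color has $O(L)$ bits, and $O(B)$ bits cross an edge in $O(1)$ rounds. A node is \emph{live} while it is uncolored. Neighbors in $G^2$ are \emph{d2-neighbors}. We write $N(v)$ and $N[v]$ for the open and closed neighborhoods in $G$.

A \emph{link} of $v$ is a pair $(w,u)$ with $w\in N(v)$ and $u\in N[w]\setminus\{v\}$. We call $w$ its \emph{relay} and $u$ its \emph{far end}. A node has at most $\Delta^2$ links, and their far ends are exactly its d2-neighbors. A link is live if its far end is, and $d(v)$ is the number of live links of $v$. Every node always knows the colors in its closed neighborhood.

``With high probability'' (w.h.p.) means with probability $1-n^{-c}$, for any desired constant $c$.

\subsection{Overview}\label{sec:overview}

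After shattering, we color the components deterministically in $O(L)$ phases, each of which derandomizes one color trial. With lists of size $2^m$, local rounding \cite{GK21,FGG23} does this in about $m^2$ rounds, and $m$ can be $\Theta(L)$. Ghaffari and Grunau \cite{GG23,GG24} first form clusters of radius about $L/\ell$ such that a node sees only $2^{O(\ell)}$ of them. The clusters fix all but $O(\ell)$ bits of each random choice, and local rounding fixes the rest. Balancing $L/\ell$ against $\ell^2$ gives their exponent $5/3$. We follow this plan, with three new ingredients.

\emph{Components that fit in a message.} We show that a suitable color trial leaves all nodes of \emph{any} set $S$ live with probability $e^{-\Omega(|S|)}$. The components then have at most $k=B/L$ nodes. So a relay can forward $O(L)$ bits about each of its live neighbors at once.

\emph{Clusters that improve while we color.} The clusters are defined by head starts, as in \cite{MPX13}. Derandomizing head starts by hitting sets goes back to \cite{GGH23}, and pipelining and reusing that work to \cite{GG23,GG24}. We replace the recursion of \cite{GG24} with one loop, in which each phase raises some head starts by one. A node that sees few clusters tries to get colored. A node that sees many tries to raise the head start of one of them. One potential function accounts for both kinds of progress, and all long-range communication runs along cluster trees.

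\emph{Staggered binary search.} Fixing one bit per node with relative error $\varepsilon$ takes about $1/\varepsilon$ rounds. The errors of $m$ steps multiply, which normally forces $\varepsilon\approx1/m$. We let each node do a binary search in its sorted list, with random delays (a classical scheduling device \cite{LMR94}) that are redrawn at intervals. Most of the time, one of two neighbors is well ahead of the other, and the error between them averages out to $O(\varepsilon^2)$. Thus $\varepsilon\approx m^{-1/2}$ suffices and the cost is about $m^{3/2}$. Balancing $L/\ell$ against $\ell^{3/2}$ gives the exponent $8/5$, as it does for matching in \cite{GG26}.

\subsection{Algorithm Description}

Let $c_1\le1/4$ be the absolute constant of Lemma~\ref{lem:color} below. Fix a constant $p$ that is a power of two with $8p\le c_1$, and let
\[ R=16/p,\qquad Q=R^{3\ell},\qquad T=\Theta(L),\qquad D=\lceil T/\ell\rceil=O(L^{3/5}). \]
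The constant in $T$ is chosen in Section~\ref{sec:correct}. Note that $Q$ is a power of two and $L\le Q=B^{o(1)}$.

\begin{quote}
\textbf{Algorithm} \textsc{d2-Color}\\
\textbf{1.} Run $O(L)$ random color trials. Let $U$ be the set of nodes left live.\\
\textbf{2.} Each node of $U$ draws a random \emph{name} of $M=\Theta(B)$ bits, where $M$ is a power of two.\\
\textbf{3.} Run \textsc{Phase} $T$ times.
\end{quote}

The set $U$ and the graph $H=G^2[U]$ stay fixed during Step 3. A \emph{component} always means a component of $H$. For each $w\in V$, the set $N[w]\cap U$ lies in one component, so different components never compete for an edge.

Every $a\in U$ has a \emph{level} $g(a)$, initially $0$. Every live node $v$ has a \emph{weight} $\omega_v$, initially $1$, and it may have a \emph{team}, which is a set of nodes of its component. We write $\omega(S)$ for the total weight of a set $S$. Define
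\[ \val(a,v)=g(a)-\ell\cdot\dist_H(a,v),\qquad \best(v)=\max_{a\in U}\val(a,v). \]

\noindent\textbf{Algorithm} \textsc{Phase}
\begin{enumerate}
\item \textbf{Cluster.} Each $v\in U$ joins the cluster of the \emph{center} $a$ that maximizes $\val(a,v)$. Ties go to the smaller name.
\item \textbf{Recruit or group.} Each live node $v$ without a team does one of two things.
\begin{enumerate}
\item It recruits as its team $Q$ centers of clusters that contain d2-neighbors of $v$.
\item It splits its live links into at most $Q^3$ \emph{groups}, such that the far ends within a group belong to a single cluster.
\end{enumerate}
Let $P$ be the set of nodes that do (b).
\item \textbf{Color.} Some nodes of $P$ get colored.
\item \textbf{Promote.} Some nodes of $U$ raise their level by one. A node $v$ with a team of size $z$ \emph{succeeds} if at least $z/R$ members are promoted. It then halves $\omega_v$ and keeps only $z/R$ promoted members. A team that reaches size one is dissolved.
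\end{enumerate}

\subsection{Correctness}\label{sec:correct}

We derive the theorem from four lemmas, which are proved in Sections~\ref{sec:pre} and~\ref{sec:post}.

\begin{lemma}\label{lem:pre}
Steps 1--2 of \textsc{d2-Color} take $O(L)$ rounds. For some constant $c_0$, the following hold w.h.p.
\begin{enumerate}
\item[(i)] Every component has at most $k$ nodes.
\item[(ii)] The names are distinct. For every component and every $q$ with $4L\le q\le M$, at most $c_0B/q$ of its nodes share their first $q$ name bits with another of its nodes.
\end{enumerate}
\end{lemma}

We assume (i) and (ii) from now on. The phases use no randomness. The inequalities below hold in each component separately.

\begin{lemma}\label{lem:cluster}
Steps 1--2 of a phase can be carried out in $O(D+\ell)$ rounds.
\end{lemma}

\begin{lemma}\label{lem:color}
In $O(D+\ell^{3/2}\sqrt{\log\ell})$ rounds, Step 3 can properly color nodes of total weight at least $c_1\omega(P)$. The constant $c_1>0$ does not depend on $p$ or on the constant in $T$.
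\end{lemma}

Let $\Phi_t$ be the sum of $2^{g(a)}$ over the component after $t$ phases.

\begin{lemma}\label{lem:promote}
Let $Z$ be the set of nodes with a team at the start of Step 4 of phase $t$, and let $\omega'$ denote the weights after that step. The step can be carried out in $O(D\log L)$ rounds so that
\[ (1+8p)^t\,\omega'(Z)+(1+p)^{-t}\,\Phi_t\ \le\ \tfrac34(1+8p)^t\,\omega(Z)+(1+p)^{-(t-1)}\,\Phi_{t-1}. \]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\Delta<\log^{11}n$]
Fix a component. Let $W_t$ be the weight of its live nodes after $t$ phases, and let
\[ \Psi_t=(1+8p)^tW_t+(1+p)^{-t}\Phi_t . \]
In each phase, the live nodes are partitioned into $P$ and $Z$. Since $8p\le c_1\le 1/4$, we have $\frac34(1+8p)\le(1-c_1)(1+8p)\le1$. Lemmas~\ref{lem:color} and~\ref{lem:promote} thus give $\Psi_t\le\Psi_{t-1}$. Hence $\Psi_T\le\Psi_0\le2k$. In particular, the largest final level $g^*$ satisfies $2^{g^*}\le2k(1+p)^T$.

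Next, we bound how often a node $v$ can succeed. Suppose that $v$ recruits the center $a$ of a d2-neighbor $u$. At that moment,
\[ \val(a,v)\ge\val(a,u)-\ell=\best(u)-\ell\ge\best(v)-2\ell . \]
The team is dissolved after exactly $3\ell$ successes, and its last member was promoted in each of them. So $\best(v)$ grows by at least $\ell$ over the life of a team. As $\best(v)$ never decreases and lies in $[0,g^*]$, at most $g^*/\ell$ teams of $v$ are dissolved. Therefore $v$ succeeds at most $3g^*+3\ell$ times.

If $v$ is still live after $T$ phases, then $W_T\ge2^{-3g^*-3\ell}$. Using $(1+p)^3\le1+4p$, we get
\[ (1+8p)^T\le 2k\cdot2^{3g^*+3\ell}\le(2k)^4\,2^{3\ell}\,(1+4p)^T . \]
This is false when $T$ is a large enough multiple of $L$. So all nodes get colored. The number of rounds is
\[ O(L)+T\cdot O\big(D\log L+\ell^{3/2}\sqrt{\log\ell}\big)=O(L^{8/5}\log L).\qedhere \]
\end{proof}

\section{Preshattering}\label{sec:pre}

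\subsection{Implicit Lists}

A node cannot learn all of its available colors, but it can access enough of them by rank. The search below is related to the palette search of \cite{FHN24}.

\begin{lemma}\label{lem:lists}
For any partial coloring, each live node $v$ has a sorted list $\Lambda_v$ of $d(v)+1$ colors not used by its d2-neighbors, with the following property. In $O(1)$ rounds, every live node can learn up to $\sqrt B$ entries of its list, specified by their ranks.
\end{lemma}

\begin{proof}
For an interval $I$ of colors, let $\capa(I)$ be $|I|$ minus the number of links of $v$ whose far end has a color in $I$. This function is additive, and it is at least $d(v)+1$ on the whole color range.

Fix a tree of intervals of arity at most $\lceil B^{1/4}\rceil$ and constant depth, whose root is the whole range and whose leaves are single colors. Give the root the quota $d(v)+1$. Split each quota among the children, greedily from left to right, giving a child $I$ at most $\max\{\capa(I),0\}$. Additivity makes this possible. Exactly $d(v)+1$ leaves receive quota $1$. They have capacity $1$, so no d2-neighbor uses them. They form $\Lambda_v$.

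An entry of given rank is found by descending the tree. At each level, $v$ names an interval and each relay returns its count for each child. For $\sqrt B$ descents, this takes $O(B^{3/4}L)$ bits per edge and level.
\end{proof}

\subsection{Steps 1--2: Small Components and Names}

In a \emph{trial}, the live nodes are ordered by increasing $d(v)$, with ties broken by identifier. Each becomes \emph{active} with probability $1/4$. An active node $v$ proposes a uniformly random color of $\Lambda_v$. It adopts the color unless an earlier d2-neighbor proposed the same one. The relays check this, so a trial takes $O(1)$ rounds.

\begin{lemma}\label{lem:trial}
For every set $S$ of live nodes, the event $\mathcal E$ that a trial colors no node of $S$ has probability at most $e^{-|S|/16}$.
\end{lemma}

\begin{proof}
Let $y_v\le1$ be the number of active earlier d2-neighbors of $v$, divided by $d(v)+1$. Let $Y=\sum_{v\in S}y_v$. Expose the choices of the nodes in order. Given all earlier choices, $y_v$ is fixed, and $v$ is colored with probability at least $(1-y_v)/4$. Since $(1-x)e^x\le1$, it follows that
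\[ \E\big[\mathbf 1_{\mathcal E}\,e^{(|S|-Y)/4}\big]\le1 . \]
Also, $Y=\sum_{u\text{ active}}z_u$, where $z_u$ is the sum of $1/(d(v)+1)$ over the later d2-neighbors $v\in S$ of $u$. There are at most $d(u)$ such nodes, and each has $d(v)\ge d(u)$. So $z_u\le1$. Moreover, $\sum_uz_u\le|S|$. Thus
\[ \E\big[e^{Y/4}\big]=\prod_u\Big(1+\frac{e^{z_u/4}-1}{4}\Big)\le e^{|S|/8}. \]
By Cauchy--Schwarz, $\Pr[\mathcal E]^2\le\E[\mathbf 1_{\mathcal E}e^{(|S|-Y)/4}]\cdot\E[e^{(Y-|S|)/4}]\le e^{-|S|/8}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pre}]
The graph $G^2$ has at most $n(4\Delta^2)^k=2^{O(B)}$ connected sets of $k$ nodes. Lemma~\ref{lem:trial} holds for any partial coloring. So a given set stays entirely live through $cL$ trials with probability at most $e^{-cLk/16}\le e^{-cB/32}$. A union bound gives (i), for a large enough constant $c$.

The names are distinct w.h.p.\ if $M$ is a large enough multiple of $B$. Suppose that $j$ nodes of a component share their $q$-bit prefix with another of its nodes. Then at least $j/2$ nodes repeat the prefix of a node of the component with a smaller identifier. This has probability at most $(k^22^{-q})^{j/2}\le2^{-qj/4}$, which is at most $n^{-c_0/4}$ for $j>c_0B/q$. A union bound over the components and over $q$ gives (ii).
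\end{proof}

\section{Postshattering}\label{sec:post}

\subsection{A Rounding Tool}

We use one step of local rounding \cite{KS18,GK21,FGG23}, in a form that needs only aggregation. Some nodes $a\in U$, the \emph{deciders}, each control a variable $x_a\in\{0,1\}$. The objective $F(x)$ is a constant plus a sum of linear terms and of quadratic terms $\beta_ex_ax_{a'}$ with $a\ne a'$. Several terms may involve the same variables. Each term is stored at a node of $G$, its \emph{handler}, which knows the names of the deciders involved.

In an \emph{exchange}, every decider sends one message of $O(\sqrt B)$ bits to the handlers of its terms. It then receives the sum of vectors that these handlers compute for it, again of $O(\sqrt B)$ bits. We require that each decider occurs in $\poly(B)$ terms, and that the coefficients are $B^{o(1)}$-bit integer multiples of a known common unit. Both conditions hold in all our applications.

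\begin{lemma}\label{lem:round}
Let $\rho\in(0,1)$ be a rational constant and let $\varepsilon\in(0,1)$ satisfy $1/\varepsilon=B^{o(1)}$. In $O(1/\varepsilon+\log L)$ exchanges, the deciders can deterministically find $x$ with
\[ F(x)\le F(\rho,\dots,\rho)+\varepsilon\sum_e|\beta_e| . \]
\end{lemma}

The proof is in Appendix~\ref{app:round}. Note that $F(\rho,\dots,\rho)$ is the expectation of $F$ when each variable is independently $1$ with probability $\rho$.

\subsection{Steps 1--2: Clusters, Teams and Groups}

\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
\textbf{Step 1.} Levels are at most $T$ and $\best(v)\ge0$, so $v$ is within distance $D$ of its center in $H$. The next node on a shortest path to that center has the same center. Hence $O(D)$ rounds of Bellman--Ford, with each relay forwarding only the best (value, name) pair, find the clusters. They also give each cluster a spanning tree of depth at most $D$ whose edges are links.

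A relay combines messages that are bound for the same parent. As the clusters are disjoint, each edge of $G$ then serves $O(1)$ trees. By counting subtree sizes, each cluster gives its members distinct \emph{indices} in $[k]$. Members announce their center and index to their neighbors in $G$.

\textbf{Step 2.} The difficulty is that $v$ cannot afford to receive $Q$ full names over one edge. For a relay $w$ of $v$, let $Z_w$ be the set of center names of the far ends of the live links of $v$ through $w$. If some $|Z_w|\ge Q$, then one such $w$ picks $Q$ of these centers as the team and keeps it on behalf of $v$.

Otherwise, each relay orders its set $Z_w$ and sends $v$ the first $M/Q\ge4L$ bits of each name. We then run one stage for each $q=M/Q,2M/Q,\dots,M/2$. Some relays get \emph{set aside}. At the start of a stage, $v$ knows the $q$-bit prefixes of all names held by the relays that are not set aside.

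Node $v$ computes a maximal matching between these relays and the distinct prefixes that they hold. Each matched relay sends one full name with the matched prefix, and is set aside. If at least $Q$ relays are matched, then $v$ knows $Q$ distinct names and recruits them.

If not, consider an unmatched relay $w$. All its prefixes are matched, so $v$ has a guess for each name in $Z_w$. By Lemma~\ref{lem:pre}(ii), at most $j=\lfloor c_0B/q\rfloor$ guesses are wrong. We correct them by the coding argument of Witsenhausen \cite{Wit76}. Consider the vectors of $|Z_w|$ strings of $2q$ bits, and join two vectors if they differ in at most $2j$ positions. This graph has degree at most $(Q2^{2q}+1)^{2j}=2^{O(B)}$, so it has a fixed proper coloring with $O(B)$-bit colors. The relay sends the color of its vector of $2q$-bit prefixes. Only one vector within $j$ positions of the guess has this color, so $v$ learns the longer prefixes.

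There are $\log Q=O(\ell)$ stages of $O(1)$ rounds. At the end, $v$ knows $Z_w$ in full for every relay that is not set aside. If these sets contain at least $Q$ distinct names, it recruits $Q$ of them. Otherwise it forms one group for each of these names, and one group for each pair of a set-aside relay $w$ and a name in $Z_w$. This gives at most $Q+Q^2\log Q\le Q^3$ groups. Finally, $v$ tells each relay the group numbers for the names that it holds.
\end{proof}

Whichever node keeps a team knows the names of the members. For each member, it also knows a relay of $v$ with a link into that member's cluster.

\subsection{Step 3: Coloring a Constant Fraction of the Weight}

For $v\in P$, let $S_v$ consist of the first $2^{\lfloor\log(d(v)+1)\rfloor}$ colors of $\Lambda_v$. Then $d(v)<2|S_v|$.

For every group of $v$, and every far end $u\in P$ in that group with $|S_u|\ge|S_v|$, we create one \emph{arc} $v\to u$. It is stored at the relay of one link to $u$ in the group. To select that link, each relay sends $v$ the group number and far-end index of its eligible links, and $v$ answers with one bit for each. A relay has at most $k$ live links of $v$, so this takes $O(kL)=O(B)$ bits. Node $v$ has fewer than $2|S_v|$ outgoing arcs.

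The lists will shrink, and some nodes will withdraw until the next phase. Two sets of colors \emph{overlap} if the smallest intervals containing them intersect. An arc is deleted when one of its ends withdraws, or when their lists no longer overlap. Thus, at all times,
\begin{equation}\label{eq:arc}
\text{two remaining d2-neighbors whose lists share a color are joined by an arc.}
\end{equation}

\subsubsection{Shortening the Lists Inside the Clusters}

Let $A$ be the largest power of two not exceeding $B^{1/8}$. We need a small sample space, which we obtain by the probabilistic method as in \cite{HN23}.

\begin{lemma}\label{lem:seeds}
There is a family of $A^4$ functions $\sigma:[k]\to\mathbb Z_A$, called \emph{seeds}, such that for a uniformly random seed:
\begin{enumerate}
\item[(i)] each value $\sigma(i)$ is uniform;
\item[(ii)] for every $Y\subseteq[k]\times\mathbb Z_A$, the number of $i$ with $(i,\sigma(i))\in Y$ exceeds $6|Y|/A+L$ with probability at most $L/A^2$.
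\end{enumerate}
\end{lemma}

\begin{proof}
A sum $X$ of independent indicators satisfies $\Pr[X\ge t]\le2^{-t}$ for $t\ge6\E[X]$, by the Chernoff bound. Draw $A^3$ functions independently and uniformly. For fixed $Y$, the probability that at least $LA$ of them exceed the bound in (ii) is at most
\[ \big(A^3\,2^{-L-6|Y|/A}\big)^{LA}\le2^{-6L|Y|}. \]
There are at most $(kA)^y\le2^{2Ly}$ sets of size $y$, and $\sum_{y\ge1}2^{-4Ly}<1$. So there is a choice in which, for every $Y$, fewer than $LA$ functions exceed the bound. Take all $A$ cyclic shifts of the values of these functions. This gives (i), and it preserves (ii) because the shifts of $Y$ have the same size as $Y$.
\end{proof}

All nodes find the same family by exhaustive search. Let $s=Q^4$.

\begin{lemma}\label{lem:shorten}
In $O(D)$ rounds, we can shrink the lists and withdraw nodes so that the remaining nodes have weight $\Omega(\omega(P))$ and the following hold. Each $|S_v|$ is a power of two and at most $s$. Each $v$ has $O(|S_v|)$ outgoing arcs. Each arc $v\to u$ has $|S_u|\ge|S_v|$. The constants in the weight and arc bounds are absolute.
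\end{lemma}

\begin{proof}
We work in stages. Suppose that each $v$ has at most $C|S_v|$ outgoing arcs; initially $C=2$. Node $v$ cuts $S_v$ into
\[ A_v=\min\{A,\max\{1,|S_v|/s\}\} \]
equal \emph{pieces} of consecutive entries. It looks up their endpoints by Lemma~\ref{lem:lists} and sends them to its neighbors in $G$. Each cluster will choose a seed $\sigma$, and its member $v$ with index $i$ will keep the piece numbered $\sigma(i)\bmod A_v$. Both $A_v$ and $|S_v|/A_v$ are nondecreasing functions of $|S_v|$. So $A_u\ge A_v$ for every arc $v\to u$, and the order of the list sizes is preserved. A node with $A_v=1$ keeps its list and its bound on arcs.

Consider a node $v$ with $A_v>1$, a group $\gamma$ of $v$, and a piece $J$ of $v$. Let $X_{\gamma,J}(\sigma)$ count the arcs $v\to u$ of $\gamma$ for which the piece that $\sigma$ selects for $u$ overlaps $J$. Let $\mu_{\gamma,J}$ be its average over the seeds. Node $v$ learns all these counts by adding the contributions of its relays, each of which sends $O(Q^3A^5L)=o(B)$ bits.

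The arcs of $\gamma$ lead to nodes with distinct indices. Hence $X_{\gamma,J}$ is a count as in Lemma~\ref{lem:seeds}(ii), with $|Y|/A=\mu_{\gamma,J}$. For an arc $v\to u$, at most $A_u+A_v\le2A_u$ pairs of a piece of $u$ and a piece of $v$ overlap. Therefore $\sum_{\gamma,J}\mu_{\gamma,J}\le2C|S_v|$. Call $J$ \emph{heavy} if $\sum_\gamma\mu_{\gamma,J}>8C|S_v|/A_v$. At most a quarter of the pieces are heavy.

Node $v$ now files \emph{objections}, each of weight $\omega_v$.
\begin{itemize}
\item At its own cluster, it objects to each seed that selects a heavy piece for $v$. These are at most a quarter of the seeds.
\item For each group $\gamma$, at the cluster that $\gamma$ leads to, it objects to each seed with $X_{\gamma,J}(\sigma)>6\mu_{\gamma,J}+L$ for some $J$. These are at most an $L/A$ fraction of the seeds.
\end{itemize}
The objections for $\gamma$ travel along one arc of $\gamma$ and then up the cluster tree, and are summed on the way. Each vector has $A^4B^{o(1)}$ bits and an edge carries $O(Q^3)$ of them, so this takes $O(D)$ rounds. Each cluster chooses and announces a seed of least objection weight. A node withdraws if it objected to the seed that a cluster chose. By averaging, the withdrawn nodes carry at most a fraction $1/4+Q^3L/A\le1/2$ of the weight.

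A remaining node with $A_v>1$ has a new list of size $|S_v|/A_v\ge s\ge Q^3L$. Its number of outgoing arcs is at most
\[ 6\cdot8C|S_v|/A_v+Q^3L\le(48C+1)\,|S_v|/A_v . \]
The lists start with size at most $\Delta^2+1=A^{O(1)}$. After an absolute constant number of stages, they all have size at most $s$.
\end{proof}

\subsubsection{Staggered Binary Search}

Each remaining node now looks up its whole list and sends it to its neighbors in $G$. Let $m=\log s=\Theta(\ell)$. Let $b$ be the smallest power of two with $b^2\ge200\,m\log m$, and let $\varepsilon=1/b$ and $r=\lceil m/b\rceil$. For large $n$ we have $b\le m$, and so
\begin{equation}\label{eq:rb}
r/b\le 2m/b^2\le1/(100\log m).
\end{equation}

We first describe a random process, in which each node flips one $\pm1$ coin per step. The coins determine the rank of its color in its sorted list, starting from the most significant bit. The process has $r$ \emph{blocks} of $\log b+2b$ steps each, so it has $O(m)$ steps.

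In each block, the first $\log b$ coins of a node determine a \emph{delay} $\delta\in\{0,\dots,b-1\}$. Of its next $2b$ coins, it ignores the first $\delta$, uses the following $b$ as the next bits of its rank, and ignores the rest. Once $v$ has all $\log|S_v|$ bits of its rank, it also ignores any further rank bits.

Fix an arc $v\to u$. Let $h$ be a history of the coins of $u$ and $v$ up to some step, and let $(h,x,y)$ be its extension by the next coins $x$ of $u$ and $y$ of $v$. For a complete history, let $\mathcal V(h)$ be $1$ if the two nodes obtain the same color and $0$ otherwise. For shorter histories, define
\begin{equation}\label{eq:V}
\widehat{\mathcal V}(h)=\frac14\sum_{x,y=\pm1}xy\,\mathcal V(h,x,y),\qquad
\mathcal V(h)=\frac14\sum_{x,y=\pm1}\mathcal V(h,x,y)+\varepsilon\,|\widehat{\mathcal V}(h)| .
\end{equation}
Thus $\mathcal V(\emptyset)$ is the probability of a conflict when an adversary may give each pair of simultaneous coins a correlation of up to $\varepsilon$. The next lemma shows that this costs only a constant factor, although there are about $1/\varepsilon^2$ steps.

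\begin{lemma}\label{lem:game}
For every arc $v\to u$, we have $\mathcal V(\emptyset)=O(1/|S_v|)$, with an absolute constant.
\end{lemma}

\begin{proof}
Write $|S_u|=2^{m_u}$ and $|S_v|=2^{m_v}$, where $m_v\le m_u\le m$. Let $\theta(h)=\varepsilon\cdot\operatorname{sign}\widehat{\mathcal V}(h)$, with $\operatorname{sign}0=0$. Unrolling \eqref{eq:V} gives
\[ \mathcal V(\emptyset)=\E\Big[\mathbf 1\{\text{same color}\}\prod_t\big(1+\theta(h_t)\,x_ty_t\big)\Big], \]
where the coins $x_t,y_t$ of step $t$ are independent and uniform, and $h_t$ is the history before step $t$.

By backward induction, $\mathcal V$ does not depend on the values of ignored coins. So neither does $\theta$, and $\theta(h)=0$ when one of the next two coins is ignored. The steps that draw delays contribute a factor of at most $(1+\varepsilon)^{r\log b}\le2$, by \eqref{eq:rb}.

Given the delays, call $(i,j)$ a \emph{meeting} if $u$ draws bit $i+1$ of its rank in the same step in which $v$ draws bit $j+1$. Each $i$ and each $j$ occurs in at most one meeting. Let $\Gamma=S_u\cap S_v$. A color $c\in\Gamma$ determines both ranks. Let $\Pi(c)$ be the resulting product of the factors $1+\theta xy$ over all meetings. Then
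\begin{equation}\label{eq:sum}
\mathcal V(\emptyset)\le2\cdot2^{-m_u-m_v}\ \E\sum_{c\in\Gamma}\Pi(c),
\end{equation}
where the expectation is now over the delays only.

Let $I_i(c)$ be the set of colors of $\Gamma$ whose rank in $S_u$ has the same first $i$ bits as that of $c$. Define $J_j(c)$ in the same way for $S_v$. Both lists are sorted, so these sets are intervals of $\Gamma$. At $c$, a pair $(i,j)$ with $0\le i<m_u$ and $0\le j<m_v$ has
\begin{itemize}
\item \emph{type 1} if $I_i(c)\subseteq J_{j+1}(c)$;
\item \emph{type 2} if $J_j(c)\subseteq I_{i+1}(c)$ and it does not have type 1;
\item \emph{type 3} otherwise.
\end{itemize}
Split $\Pi=\Pi_1\Pi_2\Pi_3$ according to the types of the meetings. By the AM--GM inequality, $\Pi\le(\Pi_1^3+\Pi_2^3+\Pi_3^3)/3$. By \eqref{eq:sum}, it suffices to show that $\E\sum_c\Pi_i(c)^3=O(2^{m_u})$ for $i=1,2,3$.

\textbf{Types 1 and 2.} Fix the delays. If a meeting $(i,j)$ has type 1 at $c$, then all colors of $I_i(c)$ agree on the first $j+1$ bits of their rank in $S_v$. So it has type 1 at all of them, with the same value of $\theta y$. Writing $x_1,x_2,\dots\in\{\pm1\}$ for the bits of the rank in $S_u$, we thus have
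\[ \Pi_1(c)=\prod_{i<m_u}(1+\eta_ix_{i+1}), \]
where $\eta_i$ is a function of $x_1,\dots,x_i$ with $|\eta_i|\le\varepsilon$. (It is zero on prefixes that give no meeting of type 1.) The average of $(1+\eta x)^3$ over $x=\pm1$ is $1+3\eta^2$. Summing over all ranks, and not only those of $\Gamma$, gives
\[ \sum_{c\in\Gamma}\Pi_1(c)^3\le2^{m_u}(1+3\varepsilon^2)^m=O(2^{m_u}). \]

Type 2 is symmetric, once we note that it is determined by $J_j(c)$. Indeed, if both inclusions hold, then $I_i(c)=I_{i+1}(c)=J_j(c)=J_{j+1}(c)$, and so both hold at every color of $J_j(c)$. Hence $\sum_c\Pi_2(c)^3=O(2^{m_v})$.

\textbf{Type 3.} The types do not depend on the delays. Let $w(c)$ be the largest $w$ such that two pairs $(i,j)$ and $(i+w,j-w)$ both have type 3 at $c$, or $0$ if there is none. We claim that for $w\ge1$,
\begin{equation}\label{eq:width}
|\{c\in\Gamma:w(c)=w\}|\le8m^2\,2^{m_u-w}.
\end{equation}
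There are at most $m^2$ choices of $(i,j)$, and then at most $2^{i+1}$ choices of $I_{i+1}(c)$. Let $J=J_{j-w+1}(c)$, which contains $J_j(c)$. As $(i,j)$ has type 3, the interval $J$ meets $I_{i+1}(c)$ without being contained in it. In a partition into intervals, at most two parts do so. So there are at most two choices of $J$. As $(i+w,j-w)$ has type 3, the interval $I_{i+w}(c)$ meets $J$ without being contained in it, which again leaves two choices. Finally, $I_{i+w}(c)$ has at most $2^{m_u-i-w}$ elements. This proves \eqref{eq:width}.

Now fix $c$ and a block. The possible meetings of the block lie in a $b\times b$ square. The square has fewer than $2b$ anti-diagonals, and each contains at most $w(c)+1$ pairs of type 3. A given pair is a meeting for only one value of the difference of the two delays, and hence with probability at most $1/b$. So the number $K\le b$ of meetings of type 3 in the block has $\E[K]\le2(w(c)+1)$. Since $e^{3x}\le1+20x$ on $[0,1]$,
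\[ \E\big[(1+\varepsilon)^{3K}\big]\le1+20\,\E[K]/b\le e^{40(w(c)+1)/b}. \]
The delays of different blocks are independent. Hence $\E[\Pi_3(c)^3]\le e^{\lambda(w(c)+1)}$, where $\lambda=40r/b\le0.4/\log m$. Let $w_0=\lceil\log(8m^2)\rceil$. Using $|\Gamma|\le2^{m_u}$ for the colors with $w(c)\le w_0$, and \eqref{eq:width} for the others, we obtain
\[ \E\sum_{c\in\Gamma}\Pi_3(c)^3\le2^{m_u}\,e^{\lambda(w_0+1)}\sum_{z\ge0}(e^\lambda/2)^z=O(2^{m_u}).\qedhere \]
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:color}}

Apply Lemma~\ref{lem:shorten}, and let $W=\Omega(\omega(P))$ be the weight of the remaining nodes. Consider the sum of $\omega_v\mathcal V(h)$ over all arcs $v\to u$, each with its own function $\mathcal V$ and its current history $h$. By Lemmas~\ref{lem:shorten} and~\ref{lem:game}, this sum is initially at most $CW$, for an absolute constant $C\ge1$.

We fix the coins step by step. The relay that stores an arc knows both lists and the history, so it can compute $\mathcal V$, whose values have $O(m\log m)$ bits. This relay acts as the handler, and an exchange takes $O(1)$ rounds. Encode the next coins as $0/1$ variables. Then $\omega_v\mathcal V(h,x,y)$ is a multilinear polynomial with quadratic coefficient $4\omega_v\widehat{\mathcal V}(h)$. Apply Lemma~\ref{lem:round} with $\rho=1/2$ and error $\varepsilon/4$. By \eqref{eq:V}, the sum does not increase.

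Each of the $O(m)$ steps takes $O(b+\log L)=O(b)$ rounds, for a total of $O(\ell^{3/2}\sqrt{\log\ell})$. At the end, each remaining node $v$ holds a color of $S_v$. The sum of $\omega_v$ over the \emph{monochromatic} arcs $v\to u$ is at most $CW$.

Take $C$ to be an integer, and apply Lemma~\ref{lem:round} once more, with $\rho=1/(4C)$ and error $\rho^2$, to
\[ F(x)=-\sum_v\omega_vx_v+\sum_{v\to u\text{ monochromatic}}\omega_vx_vx_u . \]
This gives $F(x)\le-\rho W+2\rho^2CW=-\rho W/2$. A node $v$ adopts its color if $x_v=1$ and it has no monochromatic arc to a node $u$ with $x_u=1$. These nodes have weight at least $-F(x)\ge W/(8C)$. The coloring stays proper by \eqref{eq:arc} and because $S_v\subseteq\Lambda_v$. All constants in the weight bound are absolute. \qed

\subsection{Step 4: Promotions}

\begin{proof}[Proof of Lemma~\ref{lem:promote}]
Let $x_a=1$ mean that $a\in U$ is promoted. For $v\in Z$, let $z_v\ge R$ be the size of its team, and let $Y_v$ be the sum of $x_a$ over the team. Define
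\[ F(x)=(1+p)^{-t}\sum_a2^{g(a)}(1+x_a)+(1+8p)^t\sum_{v\in Z}\omega_v\Big(\frac12+2\Big(\frac{Y_v}{pz_v}-1\Big)^2\Big), \]
made multilinear by using $x_a^2=x_a$. The first part equals $(1+p)^{-t}\Phi_t$. The factor multiplying $\omega_v$ is always at least $1/2$. If $v$ does not succeed, then $Y_v<z_v/R\le pz_v/2$, and the factor is at least $1$. So $F(x)$ is at least the left side of the claimed inequality.

Suppose that each $x_a$ is independently $1$ with probability $p$. The first part then has expectation $(1+p)^{-(t-1)}\Phi_{t-1}$. The factor multiplying $\omega_v$ has expectation at most $1/2+2/(pz_v)\le5/8$, and its quadratic coefficients are nonnegative and sum to at most $2/p^2$. Lemma~\ref{lem:round} with $\rho=p$ and error $p^2/16$ adds at most $1/8$ to the $5/8$. This yields the claimed inequality in $O(\log L)$ exchanges.

It remains to implement an exchange. Each $a$ handles its own term of the first part. The terms of $v$ are handled by the node that keeps its team. That node reaches a member $a$ through the relay found at recruitment, and then through the tree that the cluster of $a$ had \emph{in the phase of recruitment}. The nodes store the trees of all phases.

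Messages for the same tree are combined. An edge therefore serves $O(T)$ trees. If it joins a node to one of its relays, it also carries up to $Q$ messages for that node's team. The total is $O((T+Q)\sqrt B)=o(B)$ bits per round, so an exchange takes $O(D)$ rounds. One more exchange tells the keepers which members were promoted.
\end{proof}

\appendix

\section{Implementation of the Rounding Tool}\label{app:round}

The proof combines the defective coloring of Kuhn \cite{Kuh09}, which builds on Linial \cite{Lin92}, with the iterative method of \cite{BEG18}, as is done in \cite{GK21,FGG23}.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Call $|\beta_e|$ the weight of the quadratic term $e$. Let $W$ be the total weight, and let $W_a$ be the weight of the quadratic terms involving $a$. Then $\sum_aW_a=2W$. We will discard terms of total weight at most $\varepsilon W$ and split the deciders into $O(1/\varepsilon)$ classes, so that no remaining quadratic term has both deciders in one class.

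This suffices. Replace each discarded term by its value at $(\rho,\dots,\rho)$, which changes $F$ by at most $\varepsilon W$ at any point of the cube. Start with all variables equal to $\rho$ and go through the classes. The objective is affine in the variables of one class. In one exchange, each decider of the class learns its coefficient, and it picks the better of $0$ and $1$. The objective never increases.

\emph{Reducing labels.} We maintain labels, initially the names, that differ across every remaining quadratic term. Suppose that the labels are mapped injectively to polynomials over a prime field $\mathbb F_\pi$, any two of which agree on at most $j$ points. Decider $a$, with polynomial $f_a$, looks for a point $\xi$ at which the remaining terms whose other decider $a'$ has $f_{a'}(\xi)=f_a(\xi)$ weigh at most $jW_a/\pi$. The average over all points satisfies this bound. For $\pi=\poly(B)$, such a point is found in $O(1)$ exchanges: repeatedly cut the range of points into at most $\lceil B^{1/4}\rceil$ parts, and keep a part of least average.

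The new label of $a$ is $(\xi,f_a(\xi))$, and $a$ sends it to its handlers. We discard the terms whose two labels become equal. They weigh at most $2jW/\pi$, and there are now $\pi^2$ possible labels.

First apply this step to the names, read as polynomials of degree less than $M$, with $\pi=\Theta(B^2)$. The loss is $O(W/B)\le\varepsilon W/2$, and $O(B^4)$ labels remain.

Let $\pi_0$ be the smallest prime that is at least $100/\varepsilon$. While the number $K$ of labels exceeds $\pi_0^3$, apply the step with monic cubics, so that $j=2$, and with the smallest prime $\pi\ge K^{1/3}$. Each application reduces $K$ to $O(K^{2/3})$, so there are $O(\log L)$ of them. The primes exceed $\pi_0$ and at least halve each time, so the total loss is at most $8W/\pi_0$.

\emph{Forming the classes.} Map the labels to distinct monic cubics over $\mathbb F_{\pi_0}$. For $\xi=0,\dots,\pi_0-1$ in turn, each decider $a$ without a class proposes the class $f_a(\xi)$. A remaining term \emph{blocks} the proposal if its other decider proposes the same class now or has already joined it. Decider $a$ joins the class if the blocking terms weigh at most $5W_a/\pi_0$.

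A term blocks at most two proposals of $a$ in the first way and at most three in the second. Hence every decider joins a class. We discard the terms that lie inside a class. Each of them blocked an accepted proposal, so they weigh at most $10W/\pi_0$. This part takes $O(\pi_0)=O(1/\varepsilon)$ exchanges. The total loss is at most $\varepsilon W/2+18W/\pi_0\le\varepsilon W$.
\end{proof}

\section{Large Maximum Degree}\label{app:large}

In a \emph{cluster graph}, the vertices are disjoint connected sets of machines of a network. Two vertices are adjacent if a network edge joins their sets.

\begin{theorem}[Flin, Halld\'orsson, Nolin \cite{FHN25}]\label{thm:fhn}
Consider a cluster graph on a network of $n'$ machines with $O(\log n')$-bit messages. Suppose that its sets have constant diameter, that its maximum degree is $\Delta'=\Omega(\log^{21}n')$, and that $n'$ and $\Delta'$ are known. Then it can be $(\Delta'+1)$-colored in $O(\log^*n')$ rounds, w.h.p.
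\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\Delta\ge\log^{11}n$]
We present $G^2$ as a cluster graph, in the spirit of the embeddings of \cite{FHN24}. Create a machine $v$ for each node $v$, simulated by $v$. For each $w\in N(v)$, create a machine $(v,w)$, simulated by $w$. Join $(v,w)$ to $v$, to $w$, and to every $(u,w)$ with $u\ne v$.

The set of $v$ is the star formed by $v$ and the machines $(v,w)$. Two sets are adjacent exactly when their nodes are d2-neighbors. Only the edges of the stars connect machines simulated by different nodes, and each edge of $G$ carries two of them. So a round of this network takes $O(1)$ rounds of $G$.

Add a disjoint clique of $\Delta^2+1$ single-machine vertices, and isolated ones to bring the number of machines to $n'=2n^2$. They never communicate with the rest and need not be simulated. The maximum degree is now exactly $\Delta'=\Delta^2\ge\log^{22}n$. Theorem~\ref{thm:fhn} gives a d2-coloring with $\Delta^2+1$ colors in $O(\log^*n)$ rounds, w.h.p.
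\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BEG18} L.~Barenboim, M.~Elkin, U.~Goldenberg. Locally-iterative distributed $(\Delta+1)$-coloring below Szegedy--Vishwanathan barrier, and applications to self-stabilization and to restricted-bandwidth models. PODC 2018.
\bibitem{BEPS16} L.~Barenboim, M.~Elkin, S.~Pettie, J.~Schneider. The locality of distributed symmetry breaking. J.~ACM, 2016.
\bibitem{CLP20} Y.-J.~Chang, W.~Li, S.~Pettie. Distributed $(\Delta+1)$-coloring via ultrafast graph shattering. SIAM J.~Comput., 2020.
\bibitem{FGG23} S.~Faour, M.~Ghaffari, C.~Grunau, F.~Kuhn, V.~Rozho\v{n}. Local distributed rounding: generalized to MIS, matching, set cover, and beyond. SODA 2023.
\bibitem{FHN23} M.~Flin, M.~M.~Halld\'orsson, A.~Nolin. Fast coloring despite congested relays. DISC 2023. arXiv:2308.01359.
\bibitem{FHN24} M.~Flin, M.~M.~Halld\'orsson, A.~Nolin. Decentralized distributed graph coloring II: degree+1-coloring virtual graphs. DISC 2024. arXiv:2408.11041.
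\bibitem{FHN25} M.~Flin, M.~M.~Halld\'orsson, A.~Nolin. Decentralized distributed graph coloring: cluster graphs. PODC 2025. arXiv:2405.07725.
\bibitem{GG23} M.~Ghaffari, C.~Grunau. Faster deterministic distributed MIS and approximate matching. STOC 2023.
\bibitem{GG24} M.~Ghaffari, C.~Grunau. Near-optimal deterministic network decomposition and ruling set, and improved MIS. FOCS 2024. arXiv:2410.19516.
\bibitem{GG26} M.~Ghaffari, C.~Grunau. Faster deterministic distributed matching: breaking the log-squared barrier. arXiv:2612.31570, 2026.
\bibitem{GGH23} M.~Ghaffari, C.~Grunau, B.~Haeupler, S.~Ilchi, V.~Rozho\v{n}. Improved distributed network decomposition, hitting sets, and spanners, via derandomization. SODA 2023.
\bibitem{GK21} M.~Ghaffari, F.~Kuhn. Deterministic distributed vertex coloring: simpler, faster, and without network decomposition. FOCS 2021.
\bibitem{HKM20} M.~M.~Halld\'orsson, F.~Kuhn, Y.~Maus. Distance-2 coloring in the CONGEST model. PODC 2020.
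\bibitem{HKMN20} M.~M.~Halld\'orsson, F.~Kuhn, Y.~Maus, A.~Nolin. Coloring fast without learning your neighbors' colors. DISC 2020. arXiv:2008.04303.
\bibitem{HN23} M.~M.~Halld\'orsson, A.~Nolin. Superfast coloring in CONGEST via efficient color sampling. Theor.\ Comput.\ Sci., 2023.
\bibitem{HNT22} M.~M.~Halld\'orsson, A.~Nolin, T.~Tonoyan. Overcoming congestion in distributed coloring. PODC 2022.
\bibitem{KS18} K.~Kawarabayashi, G.~Schwartzman. Adapting local sequential algorithms to the distributed setting. DISC 2018.
\bibitem{Kuh09} F.~Kuhn. Weak graph colorings: distributed algorithms and applications. SPAA 2009.
\bibitem{LMR94} F.~T.~Leighton, B.~M.~Maggs, S.~B.~Rao. Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps. Combinatorica, 1994.
\bibitem{Lin92} N.~Linial. Locality in distributed graph algorithms. SIAM J.~Comput., 1992.
\bibitem{MPX13} G.~L.~Miller, R.~Peng, S.~C.~Xu. Parallel graph decompositions using random shifts. SPAA 2013.
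\bibitem{Wit76} H.~S.~Witsenhausen. The zero-error side information problem and chromatic numbers. IEEE Trans.\ Inf.\ Theory, 1976.
\end{thebibliography}

\end{document}
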